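\documentclass{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Counting States under Color Symmetry:\\ A Short Proof by Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential graph coloring model moves through a space of partial colorings. If the model is equivariant to permutations of the colors, it only has to learn one state from each orbit. Pellizzoni and Weber showed that, for graphs with boundedly many automorphisms, this saves a factor exponential in the palette size, and a nearly factorial one on extendable states when the palette is tight. We give a short proof of their theorem, with the same hypotheses and constants. The main step of the original proof, a stochastic comparison with a binomial distribution, is replaced by one observation: an extendable state with fewer than $q\le\chi(G)$ colors arises from one with exactly $q$ colors by erasing whole color classes, and there are only $2^q$ ways to erase.
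\end{abstract}

\section{Introduction}

In graph coloring, the names of the colors carry no information. A learned solver can be built to ignore them, and it is natural to ask how much smaller its state space then becomes. \citet{scone} answer this question in the paper introducing the \textsc{Scone} model. Their main theorem (their Theorem~1) bounds the ratio of orbits to states, both among all partial colorings and among those that extend to a proper coloring.

\textbf{Related Work}$\ $
The only earlier proof that we know is the original one, and most of it is devoted to extendable states. It compares the numbers of orbits with $r$ and $r+1$ colors by double counting, and normalizes them by binomial coefficients to get a monotone sequence. From this it derives stochastic domination of a binomial law, passes to a second binomial law, bounds the expected orbit size, and keeps one term of the resulting sum. Three ingredients below come from that proof: working with labeled nodes at the cost of an automorphism factor, finding missing colors in a proper completion, and the exponential estimate for the full state space. Viewing a coloring up to renaming as its set of color classes is standard, see e.g.\ \citet{hertz}.

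\textbf{Contributions}$\ $
We replace the whole chain of comparisons by a single charging step (Lemma~\ref{lem:charge}), which adds entire color classes at once rather than one node at a time. For the full state space we keep the original estimate, but reach it by a one-line count instead of through Stirling numbers. The resulting proof of Theorem~\ref{thm:main} uses no outside results. Separately, we show that the expressivity guarantee of \citet[Theorem~3]{scone} fails for greedy decoding (Proposition~\ref{prop:example}). The state space theorem is not affected by this.

\section{Preliminaries}

\textbf{Graph coloring}$\ $
Fix a palette $\mathcal C=\{1,\dots,k\}$ with $k\ge1$. Write $X_G$ for the set of \emph{partial colorings} $c:V_G\to\mathcal C\cup\{\varepsilon\}$ of a finite graph $G$, where $\varepsilon$ marks an uncolored node. We call $c$ \emph{extendable} if some proper coloring $c^\star:V_G\to\mathcal C$, its \emph{completion}, agrees with $c$ on all colored nodes. The extendable partial colorings form the set $X_G^+$. Every completion uses at least $\chi(G)$ colors, where $\chi(G)$ is the chromatic number.

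\textbf{Permutations and patterns}$\ $
The symmetric group $S_k$ acts on $X_G$ and on $X_G^+$ by renaming colors and fixing $\varepsilon$. The \emph{pattern} of $c$ is its set of nonempty color classes,
\[
P(c)=\{c^{-1}(i):i\in\mathcal C\}\setminus\{\emptyset\}.
\]
A partial coloring is specified by its pattern and an assignment of distinct colors to the classes. Hence $S_k$-orbits correspond to patterns, and the orbit of a pattern with $r$ classes has exactly $k!/(k-r)!$ elements. A pattern is extendable if the colorings in its orbit are.

\textbf{State spaces}$\ $
Let $\mathcal I$ be a finite set of initially uncolored graphs. A \emph{state} is a pair $(G,c)$ with $G\in\mathcal I$ and $c\in X_G$, taken up to graph isomorphisms that preserve the color of each node. The states form $\mathcal S_{\mathcal I}$, and those with $c\in X_G^+$ form $\mathcal S^+_{\mathcal I}$. Both sets inherit the action of $S_k$.

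\section{Graph Coloring and Symmetries}

\subsection{Color symmetries shrink the state space}\label{sec:reduction}

Patterns with many classes have large orbits, so we need to know that such patterns are not too rare.

\begin{lemma}\label{lem:charge}
Let $q$ be an integer with $0\le q\le\chi(G)\le k$. If $M$ extendable patterns of $G$ have at least $q$ classes, then $G$ has at most $2^qM$ extendable patterns in total.
\end{lemma}

Intuitively, a small pattern can be filled up to $q$ classes from a completion, and a set of $q$ classes has only $2^q$ subsets. The factor is optimal: the complete graph $K_q$ has $2^q$ extendable patterns, and only one of them has $q$ classes.

\begin{theorem}[\citealp{scone}]\label{thm:main}
Let $\mathcal I$ be a finite set of initially uncolored graphs, each with at most $B$ automorphisms.
\begin{enumerate}
\item If $|V_G|>k$ for every $G\in\mathcal I$, then
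$\displaystyle |\mathcal S_{\mathcal I}/S_k|\le B\,\frac{16}{e^k}\,|\mathcal S_{\mathcal I}|$.
\item If $0\le k-\chi(G)\le\kappa$ for every $G\in\mathcal I$, with $\kappa$ an integer, then
$\displaystyle |\mathcal S^+_{\mathcal I}/S_k|\le B\,\frac{\kappa!\,2^{k-\kappa}}{k!}\,|\mathcal S^+_{\mathcal I}|$.
\end{enumerate}
\end{theorem}

With $q=k-\kappa$, each factor of the second bound has a direct meaning. At least one extendable pattern in $2^{k-\kappa}$ has $q$ or more classes, each such pattern gives at least $k!/\kappa!$ colorings, and at most $B$ colorings represent the same state. The complete proofs are in Appendix~\ref{app:reduction}.

\subsection{A limit on expressivity}\label{sec:limit}

\citet[Theorem~3]{scone} also state that suitable parameters let \textsc{Scone} solve every extendable instance on a cover-amenable family of bounded size. Their proof asserts this for greedy decoding under any tie-breaking. One example of such a family is a single connected \emph{amenable} graph, i.e., one that the $1$-WL test distinguishes from all non-isomorphic graphs. We give no simplified proof of this second result, because in that form it is false.

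\begin{proposition}\label{prop:example}
For $k=6$, there are a connected amenable graph $G$ and an extendable partial coloring $c_0$ such that, for every depth, width and parameter setting, some greedy trajectory of \textsc{Scone} fails on $(G,c_0)$. If ties are broken by a fixed order of nodes and colors, greedy decoding fails on $c_0$ or on a renaming of $c_0$.
\end{proposition}

Intuitively, precolored leaves can encode a formula whose literals are the colors. Amenability restricts the graph but says nothing about this formula. See Appendix~\ref{app:limit}.

\section{Conclusions}

The reduction on extendable states follows from counting the subsets of a $q$-element set. The argument uses the edges of $G$ only through the fact that every solution needs at least $q$ colors. It therefore applies to any constraint problem with interchangeable values that has this property.

\appendix

\section{Limitations}

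The original argument controls the whole distribution of the number of colors in a random extendable pattern. Lemma~\ref{lem:charge} gives only the one tail bound that Theorem~\ref{thm:main} needs. The new idea concerns part~2 of the theorem, while our proof of part~1 is a shortened form of the original.

\section{Proofs}

\subsection{Section~\ref{sec:reduction}}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:charge}]
Charge each extendable pattern with at least $q$ classes to itself. Now let $c$ be extendable with $r<q$ colors, and let $c^\star$ be a completion. Since $c^\star$ uses at least $q$ colors, we can choose $q-r$ of them that are absent from $c$. Their classes in $c^\star$ are entirely uncolored in $c$. Adding these classes to $P(c)$ gives a pattern with exactly $q$ classes, still extendable through $c^\star$, and we charge $P(c)$ to it.

A pattern with exactly $q$ classes is charged only by its subsets, and a larger one only by itself. So each of the $M$ patterns receives at most $2^q$ charges.
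\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first count on a single graph $G$ with $n$ labeled nodes.

\emph{All colorings.} Each pattern with $r$ classes comes from $r!$ of the maps $V_G\to\{\varepsilon,1,\dots,r\}$, so there are at most $(r+1)^n/r!$ such patterns. For $x=\frac{r+1}{k+1}\le1$, the inequalities $n\ge k+1$ and $x\le e^{x-1}$ give $x^n\le x^{k+1}\le e^{r-k}$. As $|X_G|=(k+1)^n$,
\begin{equation}\label{eq:all}
|X_G/S_k|\le\sum_{r=0}^k\frac{e^{r-k}}{r!}\,|X_G|\le\frac{e^e}{e^k}\,|X_G|\le\frac{16}{e^k}\,|X_G|.
\end{equation}

\emph{Extendable colorings.} For $\kappa\le k$, apply Lemma~\ref{lem:charge} with $q=k-\kappa$. Each of the $M$ patterns has an orbit of size at least $k!/\kappa!$, so $M\le|X_G^+|\,\kappa!/k!$ and
\begin{equation}\label{eq:ext}
|X_G^+/S_k|\le2^{k-\kappa}M\le\frac{\kappa!\,2^{k-\kappa}}{k!}\,|X_G^+|.
\end{equation}
For $\kappa>k$ the same bound on $|X_G^+/S_k|$ is trivial, since its coefficient is $\prod_{j=k+1}^{\kappa}(j/2)\ge1$.

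\emph{From colorings to states.} Keep one graph from each isomorphism class in $\mathcal I$, which does not change the states. Let $X$ be the disjoint union of the sets $X_G$ and let $\mathcal S=\mathcal S_{\mathcal I}$ (for part~2, use $X_G^+$ and $\mathcal S^+_{\mathcal I}$). The natural map $X\to\mathcal S$ is onto and commutes with $S_k$. Its fibers are $\operatorname{Aut}(G)$-orbits, so they have size at most $B$. Summing \eqref{eq:all} or \eqref{eq:ext} over $G$, and writing $\alpha$ for the final coefficient there, we get
\[
|\mathcal S/S_k|\le|X/S_k|\le\alpha\,|X|\le\alpha B\,|\mathcal S|.\qedhere
\]
\end{proof}

\subsection{Section~\ref{sec:limit}}\label{app:limit}

This subsection is independent of Theorem~\ref{thm:main}. We recall what is needed about \textsc{Scone}. It stores a vector for each \emph{slot} $(u,i)\in V_G\times\mathcal C$. The initial vector records only whether $u$ is uncolored, has color $i$, or has another color. Every later operation, including the readout of scores, computes the value at $(u,i)$ by a shared rule from earlier values at $(u,i)$, their sum over the slots of $u$, and an aggregate over the slots $(w,i)$ with $w$ adjacent to $u$. The greedy decoder first colors any node with only one available color. Otherwise, it picks an uncolored node whose neighbors show the most distinct colors, using the scores to choose among these nodes, and gives it a color of maximum score.

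The construction combines the encoding of satisfiability as list coloring of a complete bipartite graph \citep{jansen} with the idea that regular formulas defeat message passing \citep{peltonen}.

\begin{proof}[Proof of Proposition~\ref{prop:example}]
\emph{The instance.} Name the colors $1,2,3,\bar1,\bar2,\bar3$. Take a complete bipartite \emph{core} with sides $A=\{a_1,a_2,a_3\}$ and $D$, where $|D|=10$. Give $a_j$ the list $L(a_j)=\{j,\bar j\}$, and call a triple of colors a \emph{transversal} if it meets all three of these lists. The lists on $D$ are the seven transversals other than $\{\bar1,\bar2,\bar3\}$, together with
\[
\{1,\bar1,\bar2\},\qquad\{2,\bar2,\bar3\},\qquad\{3,\bar3,\bar1\}.
\]
Every color lies in exactly one list on $A$ and exactly five lists on $D$. For each core node $v$ and each $i\notin L(v)$, attach to $v$ a leaf precolored $i$. This defines $(G,c_0)$.

A coloring of $A$ from its lists uses a transversal, and it extends to $D$ exactly when this transversal is not a list on $D$. Thus $c_0$ is extendable, and every completion gives $a_j$ the color $\bar j$.

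The graph $G$ is connected. Any graph with the same $1$-WL labels consists of three nodes of degree $14$, ten of degree $6$, and $42$ leaves. Each node of degree $14$ is adjacent to all ten nodes of degree $6$ and to four leaves, and each node of degree $6$ has three leaves. This determines $G$ up to isomorphism, so $G$ is amenable.

\emph{The scores.} For a core node $v$, let the \emph{type} of $(v,i)$ record the side of $v$ and whether $i\in L(v)$. For a leaf $w$ attached to $v$, let the type of $(w,i)$ record that $w$ is a leaf, the type of $(v,i)$, and whether $c_0(w)=i$.

The type of a slot $(u,i)$ determines its initial vector and the multiset of types of the slots of $u$. It also determines the multiset of types of the slots $(w,i)$ with $w$ adjacent to $u$. For a leaf $u$, this holds by definition. For a core node $u$, it holds because all colors lie in equally many lists on the opposite side, and $u$ has no leaf of color $i$ if $i\in L(u)$ and exactly one otherwise. By induction over the operations of the network, slots of equal type have equal scores. In particular, the score vector of each $a_j$ is fixed by the permutation $\tau=(1\,\bar1)(2\,\bar2)(3\,\bar3)$.

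\emph{The first step.} Nodes of $A$ see four colors and nodes of $D$ see three, so no assignment is forced and the decoder selects some $a_j$. The colors $j$ and $\bar j$ are tied there. Hence some color other than $\bar j$ has maximum score, and choosing it destroys extendability.

Finally, by color equivariance, $c_0$ and $\tau\cdot c_0$ have identical score vectors on $A$. A fixed tie-breaking order therefore makes the same first move on both. The selected node $a_j$ needs $\bar j$ in the first instance and $j$ in the second, so one of the two runs fails.
\end{proof}

The gap in the original argument lies in \citet[Lemma~4]{scone}, whose proof assumes that sums of equivariant codes can determine multisets of $1$-WL labels. An $S_k$-equivariant code $h$ of unordered pairs of colors in $\mathbb R^{k\times d}$ has one row value on the pair and one off it. For $k\ge4$, this forces $h_{\{1,2\}}+h_{\{3,4\}}=h_{\{1,3\}}+h_{\{2,4\}}$.

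\end{document}
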